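\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Gs}{G_{\mathrm{sys}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Systematic DFT Frames: Sharp Eigenvalue Bounds\\ and a Counterexample to Even Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,k)$ BCH-DFT code has no tight systematic frame unless $k$ divides $n$. We study how close to tight such a frame can be. For $n>2k$ and $k\nmid n$, we prove that the Gram matrix of any $k$ rows of the generator matrix has smallest eigenvalue at most $1-\sin(\pi k/4n)$. Equality holds exactly when $2n/k$ is an odd integer and the row spacings alternate between $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$. We give corresponding bounds for $n<2k$ and for the largest eigenvalue. An explicit construction then shows that, whenever $k\nmid n$, the least ratio of frame bounds exceeds one by $k/(n-k)$, up to absolute constant factors. Finally, for $n=2k+1$ and large $k$, spacing the data samples as evenly as possible is not optimal. It loses an unbounded factor in the smallest eigenvalue and, contrary to a published claim, does not minimize the codeword variance.
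\end{abstract}

\section{Introduction}

A {\it frame} describes a vector by more coefficients than its dimension requires. It is {\it tight} if it scales the energy of all vectors equally, and {\it systematic} if the entries of the vector appear unchanged among the coefficients. Tightness limits the effect of quantization, while the systematic form separates data from parity. Distributed source coding with discrete Fourier transform (DFT) codes benefits from both.

Vaezi and Labeau \cite{VL12} showed that the two properties usually conflict. A systematic frame of an $(n,k)$ BCH-DFT code is specified by a matrix $G_k$ made of $k$ rows of the generator matrix. Let $\lmin$ and $\lmax$ be the extreme eigenvalues of $G_kG_k^H$. Their main theorem states that $\lmin<1<\lmax$ when $k\nmid n$, and its proof gives
\begin{equation}\label{eq:old}
\lmin\le \frac{n/k-1}{\lfloor n/k\rfloor}.
\end{equation}
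The journal version \cite{VL13} adds that $\lmax=n/k$ for $k<n<2k$. It also asserts that the best frames have all row spacings equal to $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ \cite[Thm.~7]{VL13}. These results leave the size of the obstruction open. For $n=3k-1$, say, the right side of \eqref{eq:old} tends to $1$.

The question concerns square Vandermonde matrices with nodes on the unit circle. Perfect conditioning is characterized in \cite{BF}, and the exponentially ill-conditioned case of consecutive rows is treated in \cite{Barnett,SU}. For nearly equispaced nodes, $\lmin$ is bounded from below by the theorems of Kadec \cite{Kadec} and Avdonin \cite{Avdonin}, and by their finite and quantitative versions \cite{MS,YT,AN,CLZ}. Vellucci and Shaikh Samad \cite{VS} study two-valued perturbations and compute the alternating and step configurations, both of which play a role below. We know of no earlier improvement of \eqref{eq:old} that holds for all choices of rows.

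Let $m=\min\{k,n-k\}$. We prove that, whenever $m\nmid n$,
\begin{equation}\label{eq:summary}
\frac mk\max\Big\{\frac1{100},\,1-\sin\frac{\pi m}{n}\Big\}\;\le\;\max_{G_k}\lmin\;\le\;\frac mk\Big(1-\sin\frac{\pi m}{4n}\Big).
\end{equation}
The upper bound is attained if and only if $2n/m$ is an odd integer, and we identify all matrices that attain it. For $n=3k-1$ and $k\ge2$ it is below $0.75$. When $m\mid n$, the maximum is exactly $m/k$. The uniform lower bound in \eqref{eq:summary} cannot be obtained from evenly spaced rows, because for $n=2k+1$ these give $\lmin=O(1/\log^2k)$. For the same codes and large $k$, we also show that the optimality assertion of \cite[Thm.~7]{VL13} fails under its own criterion.

Section~\ref{sec:def} collects notation and quoted results. Section~\ref{sec:DFT} turns a DFT subframe into a sampling set on the line. The eigenvalue bounds are proved in Section~\ref{sec:eig}. Section~\ref{sec:class} compares systematic frames, and Section~\ref{sec:con} notes what remains open.

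\section{Definitions and Preliminaries}\label{sec:def}

Let $\sinc x=\sin(\pi x)/(\pi x)$. We write $PW$ for the space of $f\in L^2(\mathbb R)$ whose Fourier transform $\int f(x)e^{-2\pi\ii x\xi}dx$ vanishes outside $[-\frac12,\frac12]$. For each real $t$, the functions $\sinc(\cdot-t-j)$, $j\in\Z$, form an orthonormal basis of $PW$. In particular, $\sum_j|f(j)|^2=\|f\|^2$.

\begin{pro}[Kadec \cite{Kadec,Young}]\label{pro:kadec}
If the real numbers $x_j$ satisfy $|x_j-j|\le L<1/4$ for all $j\in\Z$, then for all $c\in\ell^2(\Z)$,
\[
(1-\sin 2\pi L)\|c\|^2\le\int_{-1/2}^{1/2}\Big|\sum_jc_je^{2\pi\ii x_j\xi}\Big|^2d\xi\le(2-\cos\pi L+\sin\pi L)^2\|c\|^2 .
\]
\end{pro}

\begin{pro}[de Bruijn and Wilf \cite{dBW}]\label{pro:hilbert}
The largest eigenvalue of the matrix $\big(1/(p+q)\big)_{p,q=1}^N$ is $\pi-O(1/\log^2N)$.
\end{pro}

For an integer $d\ge1$ and a real $e>-d$, put
\[
h_d(e)=(-1)^d\sinc(d+e)=\frac{\sin\pi e}{\pi(d+e)} .
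\]
The inequalities $y-y^3/6\le\sin y\le y$ for $y\ge0$ give
\begin{align}
-h_1(-e)&\ge e\quad(0\le e<1),& -h_1(-e)&\ge e+\tfrac34e^2\quad(0\le e\le\tfrac14),\label{eq:h1}\\
h_d(e)&\ge\frac ed-\frac{e^2}{d^2}-\frac{\pi^2e^3}{6d}\quad(e\ge0),& h_d(e)&\ge\frac ed-\frac{e^2}{d(d+e)}\quad(e\le0).\label{eq:hd}
\end{align}
The first inequality in \eqref{eq:h1} reads $\sin\pi e\ge\pi e(1-e)$, so by symmetry it need only be checked for $e\le\frac12$.

\section{DFT Frames}\label{sec:DFT}

\subsection{BCH-DFT Codes and Systematic Frames}

Let $1\le k<n$ and $\omega=e^{2\pi\ii/n}$. The generator matrix $G$ of a real or complex $(n,k)$ BCH-DFT code occupies $k$ cyclically consecutive frequencies \cite{VL12}. Up to a diagonal unitary factor on the left and a unitary factor on the right, it equals $k^{-1/2}(\omega^{sl})_{s\in\Z_n,\,0\le l<k}$. Its rows have unit norm, and $G^HG=\frac nkI$.

A {\it pattern} is a set $\cI\subset\Z_n$ of $k$ data positions. The rows indexed by $\cI$ form $G_k$, and the associated systematic frame is $\Gs=GG_k^{-1}$. The matrix $G_k$ has the same singular values as the invertible Vandermonde matrix
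\[
V_\cI=k^{-1/2}(\omega^{sl})_{s\in\cI,\,0\le l<k}.
\]
Thus $\lmin=\lmin(\cI)$ and $\lmax=\lmax(\cI)$ are the extreme eigenvalues of $V_\cI^HV_\cI$. They are invariant under circular shifts of $\cI$ and satisfy $\lmin\le1\le\lmax\le n/k$. The following standard property of unitary matrices exchanges data and parity.

\begin{lem}\label{lem:dual}
Regard $\cI^c=\Z_n\setminus\cI$ as a pattern for the $(n,n-k)$ code. Then $k\,\lmin(\cI)=(n-k)\,\lmin(\cI^c)$.
\end{lem}

\begin{proof}
Partition the unitary matrix $n^{-1/2}(\omega^{sl})$ into blocks $F_{pq}$, with rows $\cI,\cI^c$ and columns $l<k$, $l\ge k$. Then $F_{11}=\sqrt{k/n}\,V_\cI$, and $F_{22}$ equals $\sqrt{(n-k)/n}\,V_{\cI^c}$ up to a diagonal unitary factor. We have $F_{11}^HF_{11}=I-F_{21}^HF_{21}$ and $F_{22}F_{22}^H=I-F_{21}F_{21}^H$. Both matrices have smallest eigenvalue $1-\|F_{21}\|^2$.
\end{proof}

\subsection{Patterns as Sampling Sets}

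Enumerate $\cI+n\Z$ increasingly as $(s_j)_{j\in\Z}$, so that $s_{j+k}=s_j+n$. Put
\[
\alpha=k/n,\qquad x_j=\alpha s_j,\qquad \epsilon_j=x_j-j .
\]
We call $x_j$ a {\it node}, $s_{j+1}-s_j$ a {\it spacing} and $x_{j+1}-x_j$ a {\it gap}. The mean gap is $1$. Define $T:\ell^2(\Z)\to L^2[-\frac12,\frac12]$ by $(Tc)(\xi)=\sum_jc_je^{2\pi\ii x_j\xi}$. The next lemma is the usual reduction for periodic sampling; compare \cite[Prop.~4.1]{VS}.

\begin{lem}\label{lem:lift}
The infimum and supremum of $\|Tc\|^2/\|c\|^2$ are $\lmin$ and $\lmax$. Moreover, for $f\in PW$ and for real, finitely supported $c$,
\begin{gather}
\lmin\|f\|^2\le\sum_j|f(x_j)|^2,\label{eq:frame}\\
(1-\lmin)\frac{\|c\|^2}{2}\ge-\sum_{i<j}c_ic_j\,h_{j-i}(\epsilon_j-\epsilon_i).\label{eq:gram}
\end{gather}
\end{lem}

\begin{proof}
Let $J=[-\frac12,-\frac12+\frac1k)$ and $g_r(\xi)=\sqrt k\sum_pc_{r+pk}e^{2\pi\ii(x_r+pk)\xi}$ for $0\le r<k$. The map $c\mapsto g$ is unitary onto $L^2(J;\mathbb C^k)$. For $\xi\in J$ and $0\le l<k$,
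\[
(Tc)(\xi+l/k)=k^{-1/2}\sum_r\omega^{s_rl}g_r(\xi).
\]
So, up to unitary maps, $T$ is multiplication by the constant square matrix $V_\cI^T$. Hence both $T$ and $T^*$ have optimal squared bounds $\lmin$ and $\lmax$. The lower bound for $T^*$ is \eqref{eq:frame}. To get \eqref{eq:gram}, apply the lower bound for $T$ to $((-1)^jc_j)_j$ and note that $T^*T$ has entries $\sinc(x_i-x_j)$.
\end{proof}

\section{Main Results on the Extreme Eigenvalues}\label{sec:eig}

Throughout, $m=\min\{k,n-k\}$. We write
\[
\frac nk=M+\rho,\qquad M=\lfloor n/k\rfloor,\qquad a=\rho\alpha,\qquad b=(1-\rho)\alpha .
\]
Spacings $M$ and $M+1$ correspond to gaps $1-a$ and $1+b$. We denote these gaps by the letters $\mathsf S$ and $\mathsf L$.

\subsection{Bounds for Every Pattern}

\begin{thm}\label{thm:main}
Let $1\le k<n$ and $k\nmid n$.

i. If $m\nmid n$, every pattern satisfies
\begin{equation}\label{eq:main}
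\lmin\le\frac mk\Big(1-\sin\frac{\pi m}{4n}\Big).
\end{equation}
Equality holds if and only if $2n/m$ is an odd integer and the spacings of the smaller of $\cI,\cI^c$ alternate between $\lfloor n/m\rfloor$ and $\lceil n/m\rceil$. If $m\mid n$, the maximum of $\lmin$ over all patterns is $m/k$.

ii. Every pattern satisfies $\lmax\ge n/(Mk)$. If $M\mid n$, some pattern attains this bound.
\end{thm}

The main step is to show that only an alternating pattern can come near the bound \eqref{eq:main}. Note that $\pi/4<0.79$.

\begin{lem}\label{lem:rigid}
Let $n>2k$ and $k\nmid n$. If $1-\lmin\le0.79\,\alpha$, then $\rho=\frac12$ and the gaps alternate between $\mathsf S$ and $\mathsf L$.
\end{lem}

\begin{proof}
Here $M\ge2$ and $0<\rho<1$, so $\alpha\le1/(2+\rho)$. Some spacing is at most $M$ and some spacing is at least $M+1$. We exclude short words from the periodic sequence of gaps, one at a time.

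\emph{Step 1: every gap below $1$ is $\mathsf S$, and $\rho\le0.79$, $a<\frac14$.}
For a gap $1-e<1$, use \eqref{eq:gram} with $c=(1,1)$ on its endpoints. By \eqref{eq:h1},
\[
1-\lmin\ge\sinc(1-e)\ge e .
\]
Since $e\in\{a,a+\alpha,\dots\}$, we get $e=a$ and $\rho\le0.79$. If $a\ge\frac14$, then $\alpha=(1-a)/M\le\frac38$ and $\sinc(1-a)\ge\sinc\frac34>0.3>0.79\alpha$, which is impossible.

\emph{Step 2: every gap above $1$ is $\mathsf L$, and $\rho>\frac25$.}
On $[0,\frac13]\times[0,\frac12]$ define
\[
\Phi(u,\beta)=2\sinc^2\frac{1+\beta}2+\frac2{\pi^2}\sum_{i\ge1}\Big(\frac{1+\beta}2+i(1-u)\Big)^{-2}.
\]
Suppose that $u\ge a$ and that some gap is at least $1+\beta$. Let $t$ be its midpoint, and apply \eqref{eq:frame} to $\sinc(\cdot-t)$. For $y\in[\frac12,\frac34]$, the maximum of $\sinc^2$ on $[y,\infty)$ is attained at $y$; use this at the two nearest nodes. At the other nodes use $\sinc^2x\le(\pi x)^{-2}$ and Step~1. This gives $\lmin\le\Phi(u,\beta)$.

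The function $\Phi$ is convex. This is clear for the series. For $g(y)=\sin y/y$ and $z=1/y-\cot y$, we have $(g^2)''=2g^2(z^2+2z/y-1)$. Both $z$ and $z/y$ are positive and increasing on $(0,\pi)$, as their Taylor coefficients are nonnegative. So on $[\pi/2,\pi)$ the last factor is at least $12/\pi^2-1>0$.

Now $\Phi(0,0)=1$. The bound $\sum_{i\ge1}(p+iq)^{-2}\le(p+q)^{-2}+1/(q(p+\frac32q))$ yields
\[
\Phi(0,\tfrac12)<0.337,\qquad\Phi(\tfrac16,\tfrac14)<0.668,\qquad\Phi(\tfrac13,\tfrac12)<0.455 .
\]
If $\rho\le\frac25$, then $3a\le2b$ and $3a+2b=(2+\rho)\alpha\le1$. So $(a,b)$ lies in the triangle with vertices $(0,0)$, $(0,\frac12)$, $(\frac16,\frac14)$. By convexity $\Phi(u,\beta)\le1-1.32\beta$ on this triangle, and therefore
\begin{equation}\label{eq:smallrho}
1-\lmin\ge1.32\,b\ge0.792\,\alpha .
\end{equation}
Hence $\rho>\frac25$ and $\alpha<\frac5{12}$. A spacing of $M+2$ or more would give a gap of at least $1+b+\alpha\ge1+1.2\alpha$. Convexity on the segment from $(0,0)$ to $(\frac13,\frac12)$ would then give $\lmin\le\Phi(0.8\alpha,1.2\alpha)\le1-1.3\alpha$, which is impossible.

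\emph{Step 3: $\mathsf{SS}$ does not occur.}
Put $\sigma=-h_1(-a)\ge a+\frac34a^2$, and note that $-h_2(-2a)=\sigma\cos\pi a$. Apply \eqref{eq:gram} with $c=(1,1,1)$ on the nodes of $\mathsf{SS}$. Since $a<\frac14$,
\[
1-\lmin\ge\tfrac23\sigma(2+\cos\pi a)\ge2a\big(1+\tfrac34a\big)\big(1-\tfrac{\pi^2}6a^2\big)\ge2a>0.8\,\alpha .
\]

The proportion of letters $\mathsf L$ is $\rho$. Without $\mathsf{SS}$ we have $\rho\ge\frac12$, and equality forces alternation. It remains to rule out $\rho>\frac12$. Assume this from now on; then $\mathsf{LL}$ occurs.

\emph{Step 4: $\rho>\frac35$.}
Suppose $\frac12<\rho\le\frac35$. Then $b\le\frac15$, and $\tau=(a-b)/2$ lies in $(0,\frac1{26}]$. Translate and relabel so that the middle node of $\mathsf{LL}$ is $x_0=0$. On either side, at most half of the first $j$ gaps are $\mathsf S$. Hence $|x_{\pm1}|=1+b$ and $|x_{\pm j}|\ge j(1-\tau)$.

Let $f(x)=\sinc(x-\frac12)-\sinc(x+\frac12)$. Then $\|f\|^2=2$, $f(0)=0$ and
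\[
f(x)^2=E(x)\cos^2\pi x,\qquad E(x)=\frac1{\pi^2}\Big(\frac1{x-1/2}+\frac1{x+1/2}\Big)^2 .
\]
The function $E$ is even, and it is decreasing and convex for $x>\frac12$. Also $\sum_{j\ge1}E(j)=1$ and $E(1)=64/(9\pi^2)>0.72$. By \eqref{eq:frame},
\[
\lmin\le E(1+b)\cos^2\pi b+\sum_{j\ge2}E(j(1-\tau)).
\]
For $b\le\frac15$ we have
\[
\frac{E(1+b)}{E(1)}=\Big(\frac{1+b}{(1+2b)(1+2b/3)}\Big)^2\le\frac1{(1+1.6b)^2},
\qquad
\cos^2\pi b\le1-8.6b^2\le(1-3b)(1+1.6b)^2,
\]
where we used $\sin\pi b\ge5b\sin(\pi/5)$. So the first term is at most $E(1)(1-3b)$. Next, the ratio
\[
\frac{E(j(1-\tau))}{E(j)}=\Big(\frac{(1-\tau)(4j^2-1)}{4j^2(1-\tau)^2-1}\Big)^2
\]
decreases in $j$. For $j=2$ it is convex in $\tau$, equals $1$ at $\tau=0$, and is below $1.094$ at $\tau=\frac1{26}$. It is therefore at most $1+2.5\tau$. Altogether,
\[
1-\lmin\ge2.16\,b-0.35(a-b)\ge0.794\,\alpha,
\]
a contradiction.

\emph{Step 5: $\mathsf{SLLL}$ does not occur.}
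Now $\frac35<\rho\le0.79$. Thus $a/4\le b\le2a/3$, $b\le\frac2{13}$ and $a<\frac14$. In particular, $2b-a\in[-\frac a2,\frac a3]$ and $3b-a\in[-\frac a4,a]$. From \eqref{eq:hd},
\begin{equation}\label{eq:losses}
\begin{aligned}
h_2(2b)&\ge b-0.9a^2,& h_3(2b-a)&\ge\tfrac13(2b-a)-0.03a^2,\\
h_3(3b)&\ge b-1.46a^2,& h_4(3b-a)&\ge\tfrac14(3b-a)-0.17a^2 .
\end{aligned}
\end{equation}
Apply \eqref{eq:gram} with $c=(9,10,0,-2,-3)$ on the nodes of $\mathsf{SLLL}$. Since $h_1(b)\le b$,
\begin{align*}
97(1-\lmin)&\ge90\sigma+18h_3(2b-a)+27h_4(3b-a)+20h_2(2b)+30h_3(3b)-6h_1(b)\\
&\ge77.25a+76.25b+(67.5-0.54-4.59-18-43.8)a^2\ \ge\ 76.85\,\alpha .
\end{align*}
This is impossible, because $76.85/97>0.792$.

\emph{Step 6: conclusion.}
Every run of letters $\mathsf L$ now has length at most two. Hence $\rho\le\frac23$ and $\mathsf{SLLS}$ occurs. As $2b-2a\in[-a,0]$, \eqref{eq:hd} gives $h_4(2b-2a)\ge\frac12(b-a)-0.07a^2$. Apply \eqref{eq:gram} with $c=(2,3,0,-3,-2)$ on the nodes of $\mathsf{SLLS}$. By \eqref{eq:losses},
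\begin{align*}
13(1-\lmin)&\ge12\sigma+12h_3(2b-a)+9h_2(2b)+4h_4(2b-2a)\\
&\ge6a+19b+(9-0.36-8.1-0.28)a^2\ \ge\ \tfrac{31}3\alpha .
\end{align*}
Since $31/39>0.794$, the case $\rho>\frac12$ is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
i. If $m\mid n$, then $m$ equispaced positions give a unitary Vandermonde matrix. Lemma~\ref{lem:dual} then shows that the maximum is $m/k$. If $m\nmid n$, the same lemma lets us assume $m=k$, so that $n>2k$.

Suppose that $\rho=\frac12$ and the gaps alternate. Then $k$ is even and, up to a shift, $\cI=\{0,M\}+N\Z_n$ with $N=2M+1=2n/k$. An off-diagonal entry $(l,l')$ of $V_\cI^HV_\cI$ vanishes unless $|l-l'|=k/2$. In that case its modulus is $\cos(\pi M/N)=\sin(\pi\alpha/4)$. The eigenvalues are therefore $1\pm\sin(\pi\alpha/4)$, in agreement with \cite[Cor.~4.4]{VS}. For every other pattern, Lemma~\ref{lem:rigid} gives $1-\lmin>0.79\alpha>\sin(\pi\alpha/4)$.

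ii. Suppose first that some spacing is at most $M-1$, so that its gap is $1-e$ with $e\ge a+\alpha$. By Lemma~\ref{lem:lift} and \eqref{eq:h1},
\[
\lmax\ge1+\sinc(1-e)\ge1+\frac{1+\rho}{M+\rho}\ge1+\frac\rho M=\frac n{Mk}.
\]
Otherwise we use, as in \cite{VL12}, the $M$ disjoint shifts $\cI,\cI+1,\dots,\cI+M-1$. They miss $n-Mk<k$ positions, so there is a unit vector $c$ such that $Gc$ vanishes on those positions. Then $n/k=\|Gc\|^2\le M\lmax$.

If $M\mid n$, the $n/M\ge k$ rows indexed by $M\Z_n$ form a tight frame with bound $n/(Mk)$. Any $k$ of these rows attain the bound.
\end{proof}

\begin{rem}
The proof strictly improves \eqref{eq:old} whenever $m\nmid n$. For $n<2k$, the right side of \eqref{eq:old} is $m/k$. For $n>2k$, \eqref{eq:old} reads $1-\lmin\ge(1-\rho)/M=b(1+\rho/M)$. If $\rho\ge\frac25$, this quantity is at most $0.72\alpha<\sin(\pi\alpha/4)$, so \eqref{eq:main} is stronger. If $\rho\le\frac25$, the arguments of Step~1 and \eqref{eq:smallrho} give, for every pattern,
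\[
1-\lmin\ge\min\{a+\alpha,\,1.32\,b\}>(1-\rho)/M .
\]
\end{rem}

\subsection{Patterns with a Large Smallest Eigenvalue}

\begin{thm}\label{thm:constr}
For all $1\le k<n$ there is an explicit pattern with
\[
\lmin\ge\frac mk\max\Big\{\frac1{100},\,1-\sin\frac{\pi m}n\Big\}.
\]
\end{thm}

The second term follows directly from Kadec's theorem, but it vanishes as $n/k\to2$. In that range we round even and odd indices with different thresholds, so that large displacements of neighboring nodes cancel. The principle that such cancellation restores stability is due to Avdonin \cite{Avdonin}. The general estimates in \cite{AN} give a very small constant here, so we argue directly.

\begin{proof}
By Lemma~\ref{lem:dual} we may assume $n\ge2k$. For $n=2k$, take every second row. For $n>2k$, the pattern $s_j=\lfloor jn/k+\frac12\rfloor$ has $|\epsilon_j|\le\alpha/2<\frac14$. Proposition~\ref{pro:kadec} and Lemma~\ref{lem:lift} give $\lmin\ge1-\sin\pi\alpha$, which exceeds $\frac1{100}$ when $n/k\ge\frac{11}5$.

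It remains to achieve $\lmin\ge\frac1{100}$ when $n/k=2+\rho$ with $0<\rho\le\frac15$. Take
\begin{equation}\label{eq:dither}
s_j=\Big\lfloor\frac{jn}k+\frac12+\frac{(-1)^j}8\Big\rfloor,\qquad0\le j<k,
\end{equation}
and extend it by $s_{j+k}=s_j+n$. Let $e_j=s_j-jn/k$, so that $\epsilon_j=\alpha e_j$. For $0\le j<k$, we have $e_j\in(-\frac38,\frac58]$ if $j$ is even and $e_j\in(-\frac58,\frac38]$ if $j$ is odd. Also $e_0=0$ and $e_{k-1}=\rho$. Since $e_{j+1}-e_j\equiv-\rho\pmod1$, this difference is one of $-1-\rho$, $-\rho$, $1-\rho$. So all spacings lie in $\{1,2,3\}$, and \eqref{eq:dither} is a pattern.

We pair the nodes $x_j=j+\epsilon_j$ with the reflected nodes $y_j=j-\epsilon_j$. Let $(T'c)(\xi)=\sum_jc_je^{2\pi\ii y_j\xi}$. We claim that
\begin{equation}\label{eq:pair}
\|T'\|\le\pi/2,\qquad \operatorname{Re}\langle Tc,T'c\rangle\ge0.16\,\|c\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, this gives $\lmin\ge(0.32/\pi)^2>\frac1{100}$.

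For the first claim we use a convolution argument, as in \cite{DL}. Write $f\in PW$ as $g*1_{[-1/4,1/4]}$ with $g\in PW$. The Fourier transform of the indicator is at least $\sqrt2/\pi$ on $[-\frac12,\frac12]$, so $\|g\|^2\le\frac{\pi^2}2\|f\|^2$. Since $y_{j+1}-y_j\ge2-3\alpha>\frac12$,
\[
\sum_j|f(y_j)|^2\le\frac12\sum_j\int_{y_j-1/4}^{y_j+1/4}|g|^2\le\frac{\pi^2}4\|f\|^2 .
\]
This bounds the adjoint of $T'$, and hence $T'$.

For the second claim, put $\eta_{ij}=\epsilon_i+\epsilon_j$, so that $|\eta_{ij}|\le\frac58$. The form $\langle Tc,T'c\rangle$ has the real matrix $\sinc(i-j+\eta_{ij})$. Its symmetric part has diagonal entries $\sinc\eta_{ii}$ and off-diagonal entries $(-1)^{i-j+1}\phi_{|i-j|}(\eta_{ij})$, where
\[
\phi_d(\eta)=\frac{\eta\sin\pi\eta}{\pi(d^2-\eta^2)} .
\]
Each $\phi_d$ is even, and it is nonnegative and increasing on $[0,\frac58]$. The partial fraction expansion of the cotangent gives $2\sum_{d\ge1}\phi_d(\eta)=\sinc\eta-\cos\pi\eta$. Therefore $2\sum_{d\ge2}\phi_d(\frac58)=0.24996\ldots<\frac14$. By diagonal dominance it suffices to show that, for $0\le i<k$,
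\[
\Delta_i=\sinc\eta_{ii}-\phi_1(\eta_{i,i-1})-\phi_1(\eta_{i,i+1})\ge0.41 .
\]
In each case below we multiply bounds on $|e_i+e_j|$ by $\alpha=1/(2+\rho)$ and use $\rho\le\frac15$.

Suppose $|e_i|\le\frac38$, and let $j=i\pm1$. If $|e_i-e_j|=\rho$, then $|e_i+e_j|\le\frac34+\rho$. Otherwise $|e_i-e_j|\ge1-\rho$, and $|e_i+e_j|\le\frac54-|e_i-e_j|\le\frac14+\rho$. Thus
\[
\Delta_i\ge\sinc0.375-2\phi_1(0.432)>0.7842-0.3305>0.41 .
\]

Suppose $e_i>\frac38$; the case $e_i<-\frac38$ is its mirror image. Then $i$ is even and $0<i<k-1$, so $e_{i\pm1}\in(-\frac58,\frac38]$. This forces $e_{i-1}=e_i+\rho-1$ and leaves two possibilities for $e_{i+1}$.

If $e_{i+1}=e_i-\rho$, then $e_i\le\frac38+\rho$. Hence $|e_i+e_{i+1}|\le\frac34+\rho$ and $-\frac14\le e_i+e_{i-1}\le3\rho-\frac14$. So
\[
\Delta_i\ge\sinc0.523-\phi_1(0.432)-\phi_1(0.16)>0.6070-0.1653-0.0252>0.41 .
\]
If $e_{i+1}=e_i-\rho-1$, then $e_i\ge\frac38+\rho$. Hence $|e_i+e_{i+1}|\le\frac14$ and $|e_i+e_{i-1}|\le\frac14+\rho$. So
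\[
\Delta_i\ge\sinc0.625-\phi_1(0.125)-\phi_1(0.205)>0.4705-0.0155-0.0410>0.41 .
\]
This proves \eqref{eq:pair}.
\end{proof}

\section{Performance Analysis and Comparison of Systematic Frames}\label{sec:class}

\subsection{Performance Evaluation}

Since $\Gs^H\Gs=\frac nk(G_kG_k^H)^{-1}$, the ratio of the optimal frame bounds of $\Gs$ is $\kappa=\lmax/\lmin$. The frame is tight exactly when $\kappa=1$. Let $\kappa^*(n,k)$ be the minimum of $\kappa$ over all patterns.

\begin{cor}\label{cor:kappa}
If $1\le k<n$ and $k\nmid n$, then
\[
\frac35\cdot\frac k{n-k}\le\kappa^*(n,k)-1\le600\cdot\frac k{n-k}.
\]
\end{cor}

\begin{proof}
For $n<2k$, Theorem~\ref{thm:main} gives $\kappa\ge n/(n-k)$. For $n>2k$, it gives $\lmin\le1-\frac34\alpha$, so $\kappa-1\ge\frac{3\alpha}{4-3\alpha}\ge\frac35\cdot\frac\alpha{1-\alpha}$. This proves the lower bound.

For $n\le3k$, Theorem~\ref{thm:constr} and $\lmax\le n/k$ give $\kappa^*\le100n/m\le600k/(n-k)$. For $n>3k$, apply Proposition~\ref{pro:kadec} with $L=\alpha/2$ to $s_j=\lfloor jn/k+\frac12\rfloor$. It gives $\lmax\le e^{\pi\alpha}\le1+6\alpha$ and $\lmin\ge\max\{1-\pi\alpha,0.13\}$. Hence $\kappa^*-1\le71\alpha$.
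\end{proof}

The papers \cite{VL12,VL13} rank systematic frames by a second quantity. For white data of variance $\sigma_x^2$, the codeword variance is $\frac{\sigma_x^2}n\tr(\Gs^H\Gs)$. In their model, with a fixed number of quantization levels, the reconstruction error increases with this variance. Their best frame is thus a minimizer of
\[
\mathcal E(\cI)=\tr(\Gs^H\Gs)=\frac nk\tr\big((G_kG_k^H)^{-1}\big).
\]
In \cite{VL12}, this minimization is replaced by maximizing $\det(G_kG_k^H)$. The two problems have the same solution over all positive spectra with sum $k$. That does not make them equivalent over the spectra that patterns actually produce.

\subsection{Even Spacing Is Not Always Best}

Let $n=2k+1$. Up to a shift, exactly one pattern $\cI_0$ has all spacings in $\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$. Its spacings are $(3,2,\dots,2)$, and it is the pattern declared optimal in \cite[Thm.~7]{VL13}. For $k\ge3$, let $\cI_1$ be the pattern with spacings $(3,1,3,2,\dots,2)$.

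\begin{thm}\label{thm:even}
Let $n=2k+1$.

i. As $k\to\infty$, $\lmin(\cI_0)=O(1/\log^2k)$, whereas the pattern \eqref{eq:dither} has $\lmin\ge\frac1{100}$ for all $k\ge5$.

ii. There is a constant $c_0>0$ such that $\mathcal E(\cI_1)\le\mathcal E(\cI_0)-c_0\log k$ for all sufficiently large $k$.
\end{thm}

\begin{proof}
i. The second assertion is part of the proof of Theorem~\ref{thm:constr}. For the first, we observe that near its long gap $\cI_0$ resembles the critical example for Kadec's theorem. That example is governed by the Hilbert matrix; see \cite[Lemma~5.2]{VS}.

Here $a=1/n$ and $b=(k-1)/n$. Place the long gap between $x_0$ and $x_1$, and let $N=\lfloor\sqrt k\rfloor$. For $1\le p,q\le N$, the indices $1-p$ and $q$ differ by $d=p+q-1$, and $\epsilon_q-\epsilon_{1-p}=\frac12-(d+\frac12)/n$. Since $h_d'=O(1/d)$ on $[0,1]$,
\[
h_d(\epsilon_q-\epsilon_{1-p})=\frac1{\pi(d+\frac12)}+O(1/k)\ge\frac1{\pi(p+q)}-O(1/k).
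\]
For two of these nodes on the same side of the long gap, the entry is $h_d(-da)=O(1/k)$. Let $u$ be the nonnegative unit eigenvector for the largest eigenvalue in Proposition~\ref{pro:hilbert}. Use \eqref{eq:gram} with $c_p=u_p$ and $c_{1-p}=-u_p$ for $1\le p\le N$. It gives $1-\lmin\ge1-O(1/\log^2N)-O(N/k)$.

ii. Shift the labels so that the $n$ positions are the half-integers modulo $n$. In this proof, $|x|$ is the distance from $x$ to $n\Z$, all implied constants are absolute, and $\asymp$ denotes equality up to such constants. Let $D(x)=\frac n\pi\sin\frac{\pi x}n$, so that $\frac4{\pi^2}|x|^2\le D(x)^2\le|x|^2$. With $t_i=2i+\frac12$, take
\[
\cI_0=\{t_i+1:0\le i<k\},\qquad\cI_0^c=\{t_i:0\le i\le k\}.
\]
Both sets are symmetric about $0$. The pattern $\cI_1$ arises by moving the data positions $\pm\frac32$ to $\pm\frac12$.

For a pattern $\cI$, let $P$ be any nonzero constant multiple of $\prod_{s\in\cI}D(x-s)$. Put $w=P^2$, and put $v=1/(P')^2$ on $\cI$ and $v=0$ elsewhere. By Lagrange interpolation, the entry of $\Gs$ in row $t\notin\cI$ and column $s\in\cI$ has squared modulus $v(s)w(t)/D(t-s)^2$. Summing over all pairs of distinct positions,
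\begin{equation}\label{eq:lagr}
\mathcal E(\cI)=k+\sum_{s\ne t}\frac{v(s)w(t)}{D(t-s)^2}.
\end{equation}

For $\cI_0$, normalize $P$ by $w(\frac12)=1$. The products telescope. Using $D(n-x)=D(x)$, we get $v(t_0+1)=D(1)^2$ and
\[
\frac{w(t_i)}{w(t_{i-1})}=\frac{D(2i-1)^2}{D(2i)^2},\qquad
\frac{v(t_i+1)}{v(t_{i-1}+1)}=\frac{D(2i+1)^2}{D(2i)^2}.
\]
Since $D(x-y)D(x+y)=D(x)^2-D(y)^2$, it follows that
\[
w(t_i)=\frac{D(1)}{D(2i+1)}\prod_{l=1}^i\Big(1-\frac{D(1)^2}{D(2l)^2}\Big),\qquad v(t_i+1)=D(2i+1)^2w(t_i).
\]
For $2i\le k$, the $l$th factor lies in $[1-\pi^2/(16l^2),1]$. By symmetry, $w(t)=O(1/|t|)$ at all positions, and $v(s)\asymp|s|$ on $\cI_0$.

For $\cI_1$ take $\tilde P=PR$, with weights $\tilde v,\tilde w$, where
\[
R(x)=\frac{D(x-\frac12)D(x+\frac12)}{D(x-\frac32)D(x+\frac32)}=1+\frac{D(1)D(2)}{D(x-\frac32)D(x+\frac32)} .
\]
For $|x|\ge\frac52$ we have $1\le R(x)\le1+O(|x|^{-2})$, $\tilde w=wR^2$ and $\tilde v=v/R^2$. At the four remaining positions, the nonzero weights are $\tilde w(\pm\frac32)=D(2)^2/D(3)^2$ and $\tilde v(\pm\frac12)=D(2)^2$. Hence
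\[
\tilde w(t)-w(t)=O(|t|^{-3}),\qquad\tilde v(s)-v(s)=O(|s|^{-1}).
\]
Let $U(t)=\sum_{s\ne t}v(s)/D(t-s)^2$. By \eqref{eq:lagr},
\[
\mathcal E(\cI_1)-\mathcal E(\cI_0)=\sum_t\big(\tilde w(t)-w(t)\big)U(t)+\sum_s\big(\tilde v(s)-v(s)\big)\sum_{t\ne s}\frac{\tilde w(t)}{D(t-s)^2}.
\]
The last inner sum is $O(1/|s|)$, as one sees by splitting it at $|t|=|s|/2$. So the second term is $O(1)$.

Next, $U(t)=U(0)+O(|t|)$. Indeed, the terms with $|s|\le2|t|$ contribute $O(|t|)$ to both $U(t)$ and $U(0)$. For the other terms, $D(t-s)^{-2}-D(s)^{-2}=O(|t|/|s|^3)$. Therefore
\[
\mathcal E(\cI_1)-\mathcal E(\cI_0)=U(0)\sum_t\big(\tilde w(t)-w(t)\big)+O(1),\qquad U(0)\asymp\sum_{s\in\cI_0}\frac1{|s|}\asymp\log k .
\]
By dominated convergence, as $k\to\infty$ the sum over $t$ tends to
\[
2\Big(-1+\frac49+\sum_{i\ge1}\gamma_i^2(r_i^2-1)\Big),\qquad
\gamma_i=\prod_{l=1}^i\frac{2l-1}{2l},\quad r_i=1+\frac1{(2i-1)(i+1)} .
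\]
The term $i=1$ equals $\frac5{16}$. For $i\ge2$ we have $\gamma_i^2\le\frac9{64}$ and $r_i^2-1\le\frac{19}{18i^2}$, so these terms add up to less than $0.1$. Since $\frac5{16}+0.1<\frac59$, the limit is negative. This completes the proof.
\end{proof}

The gain in part ii is only logarithmic in $k$, and we have not determined the least $k$ for which it is positive.

\subsection{Numerical Examples}

Table~\ref{tab} compares the two upper bounds on $\lmin$. For the $(7,5)$ code, \eqref{eq:main} equals the best value $0.3110$ found numerically in \cite[Table~I]{VL12}. The last two rows belong to the family $n=3k-1$.

\begin{table}[!ht]
\caption{Upper bounds on the smallest eigenvalue of $G_kG_k^H$.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
$(n,k)$ & Bound \eqref{eq:old} & Bound \eqref{eq:main} & Is \eqref{eq:main} attained?\\
\midrule
$(7,5)$ & $0.4000$ & $0.3110$ & yes\\
$(15,6)$ & $0.7500$ & $0.6910$ & yes\\
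$(29,10)$ & $0.9500$ & $0.7325$ & no\\
$(299,100)$ & $0.9950$ & $0.7403$ & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

When $k\nmid n$, the least frame bound ratio of a systematic BCH-DFT frame exceeds one by an amount of order $k/(n-k)$, however close $n/k$ is to an integer. For $m\nmid n$, the smallest eigenvalue obeys \eqref{eq:main}, with equality exactly for alternating patterns. For $n=2k+1$ and large $k$, the most evenly spaced pattern optimizes neither the smallest eigenvalue nor the codeword variance. The exact optimal patterns for general $(n,k)$ remain unknown under both criteria, and the constant $1/100$ in Theorem~\ref{thm:constr} has not been optimized.

\begin{thebibliography}{99}

\bibitem{VL12} M.~Vaezi and F.~Labeau, ``Systematic DFT frames: Principle and eigenvalues structure,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012; arXiv:1205.5004.

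\bibitem{VL13} M.~Vaezi and F.~Labeau, ``Systematic DFT frames: Principle, eigenvalues structure, and applications,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013; arXiv:1207.6146.

\bibitem{BF} L.~Berman and A.~Feuer, ``On perfect conditioning of Vandermonde matrices on the unit circle,'' \emph{Electron. J. Linear Algebra}, vol.~16, 2007.

\bibitem{Barnett} A.~H. Barnett, ``How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?'' \emph{SIAM Rev.}, vol.~64, 2022.

\bibitem{SU} R.~Shah and J.~Urschel, ``On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices,'' arXiv:2604.15135, 2026.

\bibitem{Kadec} M.~I. Kadec, ``The exact value of the Paley--Wiener constant,'' \emph{Soviet Math. Dokl.}, vol.~5, pp.~559--561, 1964.

\bibitem{Avdonin} S.~A. Avdonin, ``On the question of Riesz bases of exponential functions in $L^2$,'' \emph{Vestnik Leningrad. Univ.}, no.~13, pp.~5--12, 1974.

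\bibitem{MS} J.~Marzo and K.~Seip, ``The Kadets 1/4 theorem for polynomials,'' \emph{Math. Scand.}, vol.~104, 2009; arXiv:0712.3478.

\bibitem{YT} A.~Yu and A.~Townsend, ``On the stability of unevenly spaced samples for interpolation and quadrature,'' arXiv:2202.04722, 2022.

\bibitem{AN} T.~Alemany and S.~Nitzan, ``On the lower Riesz basis bound of exponential systems over an interval,'' arXiv:2501.11598, 2025.

\bibitem{CLZ} L.~Chen, R.~Lin, and H.~Zhang, ``Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling,'' arXiv:2608.21960, 2026.

\bibitem{VS} P.~Vellucci and G.~Shaikh Samad, ``Pattern-dependent stability of binary exponential perturbations,'' arXiv:2610.31956, 2026.

\bibitem{Young} R.~M. Young, \emph{An Introduction to Nonharmonic Fourier Series}. Academic Press, 1980.

\bibitem{dBW} N.~G. de~Bruijn and H.~S. Wilf, ``On Hilbert's inequality in $n$ dimensions,'' \emph{Bull. Amer. Math. Soc.}, vol.~68, pp.~70--73, 1962.

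\bibitem{DL} D.~L. Donoho and B.~F. Logan, ``Signal recovery and the large sieve,'' \emph{SIAM J. Appl. Math.}, vol.~52, pp.~577--591, 1992.

\end{thebibliography}

\end{document}
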